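\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\osc}{\operatorname{osc}}
\title{When Do Distributed Sparse Learning Iterates Stay Bounded?\\ An Exact Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the distributed method DSparsA of Sun and Scutari on nonconvex problems whose sublevel sets may be unbounded. Its convergence theorem asserts that the iterates are bounded whenever a solution exists. This fails for logistic regression with the SCAD penalty, and we determine exactly when it holds. Let the objective be bounded below and definable in an o-minimal structure. Then the iterates are bounded for all admissible surrogates and step-sizes \emph{if and only if}, far out in every sublevel set, the angle between $x$ and each negative subgradient at $x$ is asymptotically at least $90^\circ$. The criterion has two main features: i) it involves neither the network nor the splitting of the data, and it yields convergence of the whole sequence, with finite length, over time-varying digraphs; and ii) for an \emph{arbitrary} definable function bounded below, it is also necessary and sufficient for all descent sequences, in the sense of Attouch, Bolte and Svaiter, to converge with no boundedness hypothesis.
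\end{abstract}

\noindent\textbf{Index Terms:} Distributed statistical learning, non-coercive optimization, o-minimal structures, time-varying network.

\section{Introduction}
Several popular surrogates of the $\ell_0$ norm, such as SCAD, are bounded functions. They avoid shrinking large coefficients, but they cannot make a learning problem coercive. Sun and Scutari \cite{SS} treat such penalties within the problem
\begin{equation}
\min_{x\in\K}\ U(x)\triangleq\sum_{i=1}^I f_i(x)+\lambda\big(G^+(x)-G^-(x)\big),\tag{P}\label{P}
\end{equation}
where agent $i$ knows only the loss $f_i$, and the convex set $\K\subseteq\R^m$ may be unbounded. Their algorithm, DSparsA, lets each agent choose its own convex surrogate of $f_i$. Theorem~1 of \cite{SS}, stated without proof, asserts that the averaged iterates are bounded as soon as \eqref{P} has a solution. Example~\#2 below shows that this is false. We therefore ask: \emph{for which instances of \eqref{P} is the assertion true?}

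Three difficulties arise: i) the value of $U$ gives no control on the size of the iterates; ii) surrogates and network weights change the metric at every iteration, so neither Fej\'er monotonicity nor conservation laws are available; and iii) DSparsA does not decrease $U$ monotonically. Existing results do not answer the question, as we review next.

The journal version \cite{SSj} proves that a stationarity residual vanishes, which does not exclude divergence. Convergence of the whole sequence is obtained in \cite{CCS} over static undirected graphs, from the Kurdyka--\L ojasiewicz (KL) property at stationary points. KL arguments \cite{Kur,AMA,BDLS,ABS} need an accumulation point, and recent analyses still secure one by hypothesis \cite{Tak,XLP}. Known sufficient conditions for boundedness depend on the method or the model. They include dissipativity for stochastic gradient methods \cite{WJ}, and a large $\lambda$ for the transformed $\ell_1$ penalty \cite[Th.~3.1]{ZX}. The closest work is that of Josz and Li \cite{JL}, who verify model by model that Euclidean subgradient flows are bounded, and of Josz \cite{Josz}, who transfers this property to gradient descent with a small step. We know of no earlier condition that is necessary and sufficient for general tame objectives.

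In this paper we give such a condition. Sufficiency is proved by reducing the algorithm to a differential inequality in the plane, and then comparing it with a solution of a differential equation that is tame by a theorem of Speissegger \cite{Spe}. Necessity is proved by constructing surrogates under which the agents follow a prescribed curve to infinity. Examples show that the criterion is usually checked in a few lines.

\section{Distributed Learning Model}
We keep the setting of \cite{SS}, except that existence of a solution is replaced by A4 below.

\medskip\noindent\textbf{Assumption A (Problem).}
\textbf{(A1)} $\K\ne\emptyset$ is closed and convex.
\textbf{(A2)} Each $f_i$ is $C^1$ near $\K$, with Lipschitz gradient on $\K$.
\textbf{(A3)} $G^+:\K\to\R$ is convex and lower semicontinuous; $G^-$ is convex and $C^1$ near $\K$, with Lipschitz gradient on $\K$.
\textbf{(A4)} $U$, extended by $+\infty$ outside $\K$, is bounded below and tame.

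\medskip
Write $U=S+\Gamma$, where $S\triangleq\sum_if_i-\lambda G^-$, and $\Gamma$ equals $\lambda G^+$ on $\K$ and $+\infty$ elsewhere. Let $L$ be a Lipschitz constant of $\nabla S$. The symbol $\partial$ denotes the Fr\'echet subdifferential. Thus $\partial U=\nabla S+\partial\Gamma$, and $x$ is d-stationary if and only if $0\in\partial U(x)$.

\medskip\noindent\textbf{Tame functions.} \emph{Tame} means definable in a fixed o-minimal expansion of the real field. Functions built piecewise from polynomials, $\exp$ and $\log$ qualify \cite{Wil}, so all the penalties of \cite{SS} do. We use the following facts; see \cite{vdD} for T1 and T2.
\begin{itemize}
\item[\textbf{(T1)}] Tame subsets of $\R$ are finite unions of points and intervals. Near an end of its interval, a tame function of one variable is $C^2$ and monotone, so it has a limit in $[-\infty,\infty]$. Hence l'H\^opital's rule can be reversed: if $f/g\to\ell$, and either $|g|\to\infty$ or $f,g\to0$, then $f'/g'\to\ell$.
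\item[\textbf{(T2)}] Sets given by first-order formulas in tame objects are tame. Every tame family of nonempty sets has a tame selection. Tame functions admit $C^2$ cell decompositions.
\item[\textbf{(T3)}] (Speissegger \cite{Spe}.) Every o-minimal structure has an o-minimal expansion, its Pfaffian closure, with the following property. If $f:\R^2\to\R$ is definable and $C^1$, then each solution $k:\R\to\R$ of $k'(t)=f(t,k(t))$ is definable.
\item[\textbf{(T4)}] If $x(\cdot)$ and $U(x(\cdot))$ are differentiable at $t$ and $v\in\partial U(x(t))$, then $(U\circ x)'(t)=v^\top x'(t)$. This follows from the subgradient inequality applied on both sides of $t$.
\end{itemize}
We replace the structure by its Pfaffian closure from now on.

\medskip\noindent\textbf{Assumption B (Network).} For some $B$, the union of the digraphs $\mathcal G^n$ over $kB\le n<(k+1)B$ is strongly connected for every $k\ge 0$.

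\medskip\noindent\textbf{Assumption C (Surrogates).} The functions $\tilde f_i(\cdot;z)$ are $C^1$ and $\tau$-strongly convex on $\K$, for some $\tau>0$. Moreover $\nabla\tilde f_i(z;z)=\nabla f_i(z)$, and $\nabla\tilde f_i(x;\cdot)$ is Lipschitz on $\K$ uniformly in $x$.

\medskip\noindent\textbf{Assumption D (Weights).} The matrices $A^n=(a^n_{ij})$ are column stochastic. We have $a^n_{ij}\ge\kappa>0$ if $i=j$ or $(j,i)$ is an edge of $\mathcal G^n$, and $a^n_{ij}=0$ otherwise.

\medskip\noindent\textbf{The algorithm.} DSparsA starts from $x_i^0\in\K$, $\phi_i^0=1$ and $y_i^0=\nabla f_i(x_i^0)$. With $\phi^{n+1}=A^n\phi^n$ and $W^n_{ij}=a^n_{ij}\phi^n_j/\phi_i^{n+1}$, it computes
\begin{equation}\label{alg}
\begin{aligned}
\tilde x_i^n&=\arg\min_x\ \tilde f_i(x;x_i^n)+\big(Iy_i^n-\nabla f_i(x_i^n)-\lambda\nabla G^-(x_i^n)\big)^\top x+\Gamma(x),\\
x_i^{n+1}&=\textstyle\sum_jW^n_{ij}\big(x_j^n+\alpha_n(\tilde x_j^n-x_j^n)\big),\\
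y_i^{n+1}&=\textstyle\sum_jW^n_{ij}\big(y_j^n+(\nabla f_j(x_j^{n+1})-\nabla f_j(x_j^n))/\phi_j^n\big).
\end{aligned}
\end{equation}
The average iterate is $z^n\triangleq\frac1I\sum_i\phi_i^nx_i^n$. A \emph{run} is a sequence generated by \eqref{alg}, with any initial points, any surrogates satisfying Assumption~C, and any step-sizes $\alpha_n\in(0,1]$ such that $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

\begin{definition}[radial condition]
$U$ satisfies \emph{(R)} if for every $c\in\R$ and $\epsilon>0$ there is $\varrho$ such that
\[
v^\top x\ge-\epsilon\norm v\norm x\qquad\text{whenever }\norm x\ge\varrho,\quad U(x)\le c,\quad v\in\partial U(x).\tag{R}
\]
\end{definition}

\section{Convergence Analysis}
We first describe the argument informally. Condition (R) does not forbid outward motion. A step need only make an acute angle with $-v$, so a fixed fraction of it can be radial even when $v$ is tangential. We must show that this cannot go on forever.

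\medskip\noindent\textbf{Step 1: Forgetting the network.} We retain only a merit value $h_n$ and a residual $\Theta_n\ge0$. Call $(z^n)$ a \emph{descent scheme} for $U$ if there are a constant $C\ge1$, numbers $h_n$ bounded below, numbers $\alpha_n\in(0,1]$, and points $\hat x^n$ with limiting subgradients $v^n$ of $U$ at $\hat x^n$, such that
\begin{subequations}\label{ds}
\begin{gather}
h_n-h_{n+1}\ge\alpha_n\Theta_n^2/C,\qquad\norm{z^{n+1}-z^n}\le C\alpha_n\Theta_n,\label{ds1}\\
\norm{\hat x^n-z^n}+\norm{v^n}\le C\Theta_n,\qquad\operatorname{dist}\big(U(\hat x^n),[h_{n+1},h_n]\big)\le C\Theta_n^2.\label{ds2}
\end{gather}
\end{subequations}
Every run of DSparsA is eventually a descent scheme (Lemma~\ref{lem:run}). So is every sequence satisfying the conditions of \cite{ABS}: for some $a,b>0$ and limiting subgradients $v^n$ at $z^{n+1}$,
\begin{equation}\label{abs}
U(z^{n+1})+a\norm{z^{n+1}-z^n}^2\le U(z^n),\qquad\norm{v^n}\le b\norm{z^{n+1}-z^n}.
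\end{equation}
Here one takes $h_n=U(z^n)$, $\hat x^n=z^{n+1}$, $\alpha_n=1$ and $\Theta_n=\norm{z^{n+1}-z^n}$. Gradient descent with Armijo steps $\alpha_n\le1$ is a third example, with $\hat x^n=z^n$ and $\Theta_n=\norm{\nabla U(z^n)}$.

\medskip\noindent\textbf{Step 2: Passing to the plane.} The points $(\norm{z^n},h_n)$ lie on a planar path that must lose height at a known rate whenever its radius changes. If the path is unbounded, a solution of the corresponding differential equation stays above it. This solution is tame and lifts to a tame curve in $\R^m$. A tame curve going to infinity is asymptotically radial, so descent along it contradicts (R).

\begin{theorem}\label{th1}
Fix the losses $f_i$ and the network, under Assumptions A, B and D. The following are equivalent:
\begin{itemize}
\item[(a)] $U$ satisfies \emph{(R)};
\item[(b)] in every run, $\sum_n\norm{x_i^{n+1}-x_i^n}<\infty$ for all $i$, and all agents converge to the same d-stationary solution of \eqref{P};
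\item[(c)] in every run with $\sum_n\alpha_n^2<\infty$, the sequence $(z^n)$ is bounded.
\end{itemize}
If \emph{(R)} fails, there are surrogates and square-summable step-sizes for which $\norm{z^n}\to\infty$ from a nonempty relatively open set of initial points.
\end{theorem}

\begin{theorem}\label{th2}
Let $U:\R^m\to\R\cup\{+\infty\}$ be any proper, lower semicontinuous, tame function that is bounded below. If $U$ satisfies \emph{(R)}, then every descent scheme has $\sum_n\alpha_n\Theta_n<\infty$, and hence has finite length and converges. If \emph{(R)} fails, some unbounded sequence satisfies \eqref{abs}.
\end{theorem}

In words, the possibility of escape is a property of $U$ alone, and it is the only obstruction to convergence. The proofs are in Sec.~\ref{sec:proofs}.

\subsection{Discussion}
\noindent\texttt{On checking (R).} By compactness, (R) fails exactly when there are points $x^k$ and nonzero $v^k\in\partial U(x^k)$ with
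\begin{equation}\label{seq}
\norm{x^k}\to\infty,\quad\sup_kU(x^k)<\infty,\quad\frac{x^k}{\norm{x^k}}\to u,\quad-\frac{v^k}{\norm{v^k}}\to w,\quad u^\top w>0.
\end{equation}
Asymptotic directions such as $u$ are classical in the theory of existence of minimizers \cite{AT}. Coercive functions satisfy (R) vacuously. Also, (R) is a first-order sentence. For semialgebraic $U$ with algebraic coefficients, the Tarski--Seidenberg theorem therefore makes statement (b) decidable.

\smallskip\noindent\texttt{On tameness.} It cannot be dropped from Theorem~\ref{th2}. Let $U_0$ be smooth and coercive, with a gradient trajectory of infinite length (modify the example of \cite{AMA} outside a disc). Then $U(x,t)=U_0(x)$ satisfies (R). Sampling the trajectory finely, and letting $t$ be the length travelled, gives an unbounded descent scheme.

\smallskip\noindent\texttt{On the choice of the surrogates.} Like the claim in \cite{SS}, Theorem~\ref{th1} concerns all admissible surrogates. When (R) fails, a particular surrogate may still give bounded runs.

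\section{Examples}
Below, $G(x)=\sum_jg(x_j)$, with $g$ one of the five penalties of \cite[Table~1]{SS}. Each is even, nondecreasing on $[0,\infty)$ and $C^1$ away from $0$. SCAD is constant for $|t|\ge a/\theta$, and the $\ell_p$ penalty with $p<0$ is $1-(\theta|t|+1)^p$. We test \eqref{seq}, dropping the index $k$.

\medskip\noindent\textbf{Example \#1: Sparse regression.} Let $U=\norm{Ax-b}^2+\lambda G(x)$ on a polyhedron $\K$. Since $Ax$ is bounded, $Au=0$. A constraint that is active infinitely often has its normal orthogonal to $u$. Hence, for large $k$,
\[
v^\top u=\lambda\textstyle\sum_{u_j\ne0}g'(x_j)u_j\ge0 .
\]
So (R) holds for all data and all $\lambda>0$.

\medskip\noindent\textbf{Example \#2: Logistic regression.} Let $U=\sum_l\ell(a_l^\top x)+\lambda G(x)$ on $\R^m$, where $\ell(t)=\log(1+e^{-t})$, and let $A$ have rows $a_l^\top$. Now $Au\ge0$, and for large $k$
\[
v^\top u=-\sum_{a_l^\top u>0}|\ell'(a_l^\top x)|\,a_l^\top u+\lambda\sum_{u_j\ne0}|g'(x_j)||u_j|.
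\]
The first sum is exponentially small in $\norm x$. For the $\ell_p$ penalty with $p<0$, the second is of order $\norm x^{p-1}$, so (R) holds for all data.

For SCAD, \emph{(R) holds if and only if no $d$ satisfies $Ad\ge0$ and $Ad\neq0$}. This is the overlap condition of \cite{AA} for the unpenalized model. Under overlap the first sum is empty, so (R) holds. Otherwise take $u$ in the relative interior of $\mathcal C=\{d:Ad\ge0\}$, with $u_j=0$ only if $d_j=0$ on all of $\mathcal C$. Put
\[
V(x)=\textstyle\sum_{a_l^\top u=0}\ell(a_l^\top x)+\lambda\sum_{u_j=0}g(x_j).
\]
The function $V$ is invariant under translations in $\operatorname{span}\mathcal C$. It is coercive modulo this subspace: if $a_l^\top d\ge0$ for all $l$ in its first sum, then $d+tu\in\mathcal C$ for large $t$. So $V$ has a minimizer $x_0$. At $x=x_0+tu$ with $t$ large,
\[
v=\textstyle\sum_{a_l^\top u>0}\ell'(a_l^\top x)a_l\in\partial U(x).
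\]
This $v$ is nonzero, and $v^\top u/\norm v$ is bounded above by a negative constant. So (R) fails.

For a concrete case, take $U(x)=\ell(x)+5g_{\rm scad}(x)$ on $\R$, with $\theta=20$ and $a=2$. Since $g_{\rm scad}(x)\ge\min\{10|x|,1\}$, the point $0$ is the global minimizer. Yet one agent with the linearized surrogate, started at $x^0=1$, generates
\[
x^{n+1}=x^n+\frac{\alpha_n}{\tau(1+e^{x^n})}\longrightarrow\infty,
\]
just as gradient descent does on separable data \cite{JT}. This contradicts \cite[Th.~1]{SS}.

\medskip\noindent\textbf{Example \#3: Convex problems.} If $U$ is convex with a minimizer $x^*$, then $v^\top(x-x^*)\ge0$, so $u^\top w\le0$. Thus the claim of \cite{SS} is correct for tame convex instances, with any closed convex $\K$.

\medskip\noindent\textbf{Example \#4: Deep factorizations.} Let $U=f(M_H\cdots M_1X)$, where $X$ is fixed and $f$ is real-valued, lower semicontinuous, tame and coercive. A2 generally fails here, but Theorem~\ref{th2} applies. The direction $u=(\bar M_1,\dots,\bar M_H)$ satisfies $\bar M_H\cdots\bar M_1X=0$.

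Let $E_0$ be the range of $X$ and $E_j=\bar M_jE_{j-1}$, so that $E_H=\{0\}$. Working downward from $j=H$, choose complements $E'_j$ of $E_j$ with $\bar M_jE'_{j-1}\subseteq E'_j$. This is possible because $E_{j-1}+\bar M_j^{-1}(E'_j)$ is the whole space. Let $\Xi_j$ be multiplication by $j$ on $E_j$ and by $j-H$ on $E'_j$. Then
\[
\Xi_0X=0,\qquad\Xi_H=0,\qquad\Xi_j\bar M_j-\bar M_j\Xi_{j-1}=\bar M_j .
\]
By the first two identities, $U$ is invariant under $M_j\mapsto e^{t\Xi_j}M_je^{-t\Xi_{j-1}}$. By T4, $v$ is orthogonal to $(\Xi_jM_j-M_j\Xi_{j-1})_j$. Passing to the limit and using the third identity gives $u^\top w=0$, so (R) holds.

Hence every descent scheme converges, from every initial point and with no balancing regularizer. The corresponding boundedness result in \cite[Prop.~4]{JL} concerns the Euclidean gradient flow of the squared loss.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{th2}}
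We measure how nearly $U$ has a critical point at radius $r$ and level $h$ by
\begin{equation}\label{mu}
\mu(r,h)\triangleq\inf\Big\{\big(\norm v^2+|U(x)-h|+(\norm x-r)^2\big)^{1/2}:\ v\in\partial U(x)\Big\}.
\end{equation}
Allowing limiting subgradients does not change the infimum. The function $\mu$ is finite and tame. Its square is locally Lipschitz, because $|\norm x-r|$ is locally bounded over near-minimizers. So $\mu$ is continuous, and locally Lipschitz where it is positive. Put $\mu_\varrho(h)=\min_{0\le r\le\varrho}\mu(r,h)$.

The first lemma is a form of the KL inequality, proved by Kurdyka's method of selecting a curve \cite{Kur}.

\begin{lemma}\label{lem:kl}
For all $c$ and $\varrho$, the function $1/\mu_\varrho$ is finite and integrable on some interval $(c,c+\eta)$. Only finitely many $h$ satisfy $\mu(r,h)=0$ for some $r\ge0$.
\end{lemma}
\begin{proof}
The ratio $\mu_\varrho(h)^2/(h-c)$ has a limit as $h\downarrow c$. If the limit is positive, the first claim follows. Suppose it is zero. Select tame $x(h)$, $v(h)$ and $r(h)\in[0,\varrho]$ for which the expression in \eqref{mu} is below $\mu_\varrho(h)+h-c$. Then $x(h)$ is bounded and $U(x(h))-h=o(h-c)$. By T1 and T4, $v^\top x'\to1$, so
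\[
(\mu_\varrho(h)+h-c)\norm{x'(h)}\ge1/2\qquad\text{for $h$ near $c$}.
\]
The coordinates of $x(h)$ are bounded and monotone near $c$, so $\norm{x'}$ is integrable there. The limit of $(h-c)\norm{x'}$ must then be zero. Hence $1/\mu_\varrho\le4\norm{x'}$ near $c$.

If the set in the second claim were infinite, it would contain an interval. A tame selection $r(h)$ is bounded on a subinterval, so some $\mu_\varrho$ would vanish there. This contradicts the first claim.
\end{proof}

\noindent\textbf{Reduction to the plane.} Consider a descent scheme, and let $c=\lim h_n$. Choose an interval $J_n\subseteq[h_{n+1},h_n]$ of length $\alpha_n\Theta_n^2/C$ that contains the point of $[h_{n+1},h_n]$ nearest to $U(\hat x^n)$. Testing \eqref{mu} with $(\hat x^n,v^n)$ gives
\begin{equation}\label{test}
\mu(r,h)\le3C\Theta_n\qquad\text{for }h\in J_n\text{ and }r\text{ between }\norm{z^n}\text{ and }\norm{z^{n+1}}.
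\end{equation}
Suppose first that $\norm{z^n}\le\varrho$ for all $n$. Then $\alpha_n\Theta_n\le3C^2\int_{J_n}dh/\mu_\varrho(h)$. The $J_n$ have disjoint interiors, so $\sum_n\alpha_n\Theta_n<\infty$ by Lemma~\ref{lem:kl}.

It remains to show that an \emph{unbounded} scheme violates (R). For such a scheme $h_n>c$ for all $n$, since otherwise $z^n$ is eventually constant by \eqref{ds1}. Join $(\norm{z^n},h_n)$ to $(\norm{z^{n+1}},h_{n+1})$ in three pieces: go down vertically to the top of $J_n$, go straight to radius $\norm{z^{n+1}}$ at the bottom of $J_n$, and go down vertically again. Discard pieces of zero length. By \eqref{ds1} and \eqref{test}, each piece of the resulting path $(r(t),h(t))$ satisfies
\begin{equation}\label{path}
\dot h<0,\qquad\dot h\le-2\sigma\mu(r,h)|\dot r|,\qquad\text{where }\sigma\triangleq1/(6C^3).
\end{equation}

\noindent\textbf{Comparison.} By Lemma~\ref{lem:kl}, $\mu>0$ on some strip $[0,\infty)\times(c,c+\eta)$. Start the path at an index $n_0$ with $h_{n_0}<c+\eta$, and put $r_1=\norm{z^{n_0}}$. Let $Y$ solve
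\begin{equation}\label{ode}
Y'(r)=-\sigma\mu(r,Y(r)),\qquad Y(r_1)\in(h_{n_0},c+\eta).
\end{equation}
It is strictly decreasing while it stays above $c$. We claim that it does so for all $r\ge r_1$.

Suppose instead that $Y$ reaches $c$ at some $r_2<\infty$. Let $t_2$ be the first time the path has radius $r_2$, and let $t_1$ be the last earlier time it has radius $r_1$. The difference $h(t)-Y(r(t))$ is negative at $t_1$ and positive at $t_2$. At its first zero, its left derivative is
\[
\dot h+\sigma\mu(r,h)\dot r\le\dot h/2<0
\]
by \eqref{path}. This is impossible for a function that is negative just before that zero. The claim follows.

\medskip\noindent\textbf{Tameness of $Y$.} By T2, for large $r$ there are finitely many tame $C^2$ functions $\chi_1<\dots<\chi_k$ such that $\mu$ is $C^1$ on the open bands they delimit. By T1, we may assume that each $\chi_j'+\sigma\mu(r,\chi_j)$ has constant sign.

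If this sign is nonzero, every zero of $Y-\chi_j$ is crossed in the same direction, so there is at most one. If the sign is zero, $\chi_j$ solves the differential equation in \eqref{ode}. Should $Y$ meet it, they agree from then on, since $\mu$ is locally Lipschitz in the strip. So either $Y$ eventually equals some $\chi_j$, or its graph eventually lies in one band. In the latter case, a tame $C^2$ diffeomorphism preserving vertical lines maps the far part of the band onto $\R^2$, and T3 applies. In both cases $Y$ is tame for large $r$.

\medskip\noindent\textbf{Lifting.} Let $Y_\infty=\lim Y$ and $e=Y-Y_\infty>0$. By T1, $Y'\to0$ and $(\sqrt e)'\to0$, so $(Y')^2=o(e)$. Select tame $x(r)$ and $v(r)\in\partial U(x(r))$ for which the expression in \eqref{mu}, at $(r,Y(r))$, is at most $2\mu=2|Y'|/\sigma$. Then
\[
\norm{v}\le2|Y'|/\sigma,\qquad U(x(r))-Y_\infty=(1+o(1))\,e(r),\qquad\norm{x(r)}=r+o(1).
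\]
By T1, $x(r)/r$ and $x'(r)$ tend to the same unit vector $u$. By T1 and T4, $v^\top x'=(1+o(1))Y'<0$. Hence $v\ne0$ and
\[
\frac{v^\top x}{\norm v\norm x}=\frac{v^\top x'}{\norm v}+o(1)\le-\frac\sigma2+o(1).
\]
Since $U(x(r))$ is bounded, (R) fails. This proves the first assertion. The second rests on the following lemma.

\begin{lemma}\label{lem:curve}
If \emph{(R)} fails, there are unit vectors $u,w$ with $u^\top w>0$, and tame $C^1$ maps $\gamma,v$ on a ray $[s_0,\infty)$, such that $v(s)\in\partial U(\gamma(s))$, $u^\top\gamma(s)=s$ and $\nu\triangleq\norm v>0$. As $s\to\infty$,
\[
\gamma'\to u,\quad v/\nu\to-w,\quad v'\to0,\quad\nu'\to0,\quad(U\circ\gamma)'=-(u^\top w+o(1))\nu .
\]
\end{lemma}
\begin{proof}
Fix $c$ and $\epsilon$ for which (R) fails. The radii of the violating points form an unbounded tame set, which contains a ray. Select a violating pair $(\gamma,v)$ at each such radius. By T1, the limits $u$ of $\gamma/\norm\gamma$ and $w$ of $-v/\norm v$ exist, and $u^\top w\ge\epsilon$. Reparametrize by $s=u^\top\gamma$. Then $\gamma/s\to u$, so $\gamma'\to u$, and T4 gives the formula for $(U\circ\gamma)'$. As $U$ is bounded below, $\nu$ is integrable. By T1, $\nu\to0$, and then $v'\to0$ and $\nu'\to0$.
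\end{proof}

Set $s_{n+1}=s_n+\nu(s_n)$ and $z^n=\gamma(s_n)$. Then $s_n\to\infty$, because $\nu$ is positive and continuous. Since $\nu'\to0$, both $\norm{z^{n+1}-z^n}$ and $\norm{v(s_{n+1})}$ equal $(1+o(1))\nu(s_n)$, while
\[
U(z^n)-U(z^{n+1})=(u^\top w+o(1))\,\nu(s_n)^2 .
\]
So a tail of this unbounded sequence satisfies \eqref{abs}.\qed

\subsection{Proof of Theorem \ref{th1}}
From here on, $C$ denotes constants that do not depend on $n$, the step-sizes or the initial points. Write $\osc(x)=\max_{i,j}\norm{x_i-x_j}$ and
\[
d_i^n=\tilde x_i^n-x_i^n,\qquad D_n=\max_i\norm{d_i^n},\qquad\omega_i^n=\phi_i^n/I,\qquad\varepsilon_i^n=Iy_i^n-\lambda\nabla G^-(x_i^n)-\nabla S(z^n).
\]
Column stochasticity gives $\sum_i\omega_i^n=1$, $\sum_i\phi_i^ny_i^n=\sum_i\nabla f_i(x_i^n)$, and
\begin{equation}\label{avg}
z^{n+1}=(1-\alpha_n)z^n+\alpha_n\textstyle\sum_i\omega_i^n\tilde x_i^n=z^n+\alpha_n\sum_i\omega^n_id_i^n .
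\end{equation}
The next lemma is the usual push-sum estimate; cf.\ \cite[Prop.~1]{SSj}.

\begin{lemma}\label{lem:net}
The weights $\omega_i^n$ are bounded away from zero. There is $\beta\in(0,1)$ such that the sequence defined by $b_0=\osc(x^0)+\osc(y^0)$ and $b_{n+1}=\beta b_n+\alpha_nD_n$ satisfies
\[
\norm{x_i^n-z^n}+\norm{\varepsilon_i^n}\le Cb_n .
\]
\end{lemma}
\begin{proof}
Any $T=IB$ consecutive slots contain at least $I-1$ of the blocks in Assumption~B. So a product of $T$ consecutive matrices $A^n$ has all entries at least $\kappa^T$, and $\kappa^T\le\phi_i^n\le I$. The corresponding product of the row-stochastic matrices $W^n$ has entries at least $\kappa^{2T}/I$. Thus products of $k$ consecutive $W^n$ multiply $\osc$ by at most $C\rho^k$, for some $\rho<1$. Since $\norm{x_j^{k+1}-x_j^k}\le\osc(x^k)+\alpha_kD_k$, we obtain from \eqref{alg}
\begin{align*}
\osc(x^n)&\le C\rho^n\osc(x^0)+C\textstyle\sum_{k<n}\rho^{n-k}\alpha_kD_k,\\
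\osc(y^n)&\le C\rho^n\osc(y^0)+C\textstyle\sum_{k<n}\rho^{n-k}\big(\osc(x^k)+\alpha_kD_k\big).
\end{align*}
For $\beta\in(\rho,1)$ we have $(k+1)\rho^k\le C\beta^k$, so both quantities are at most $Cb_n$. Finally, $\norm{x_i^n-z^n}\le\osc(x^n)$ and $\norm{Iy_i^n-\sum_j\nabla f_j(x_j^n)}\le I\osc(y^n)$, and the gradients are Lipschitz.
\end{proof}

\begin{lemma}\label{lem:run}
For all large $n$, a run satisfies \eqref{ds} with $h_n=U(z^n)+b_n^2$, $\hat x^n=\tilde x_1^n$, some $v^n\in\partial U(\hat x^n)$, and some $\Theta_n\ge(D_n+b_n)/C$.
\end{lemma}
\begin{proof}
We drop the index $n$. Let $t_i=\nabla\tilde f_i(\tilde x_i;x_i)-\nabla f_i(x_i)$. Strong convexity gives $t_i^\top d_i\ge\tau\norm{d_i}^2$. Comparing both terms of $t_i$ with $\nabla\tilde f_i(\tilde x_i;\tilde x_i)=\nabla f_i(\tilde x_i)$ gives $\norm{t_i}\le C\norm{d_i}$. The optimality condition for $\tilde x_i$ is
\begin{equation}\label{opt}
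-t_i-\varepsilon_i-\nabla S(z)\in\partial\Gamma(\tilde x_i).
\end{equation}
Put $\Delta_i=\Gamma(z)-\Gamma(\tilde x_i)-\nabla S(z)^\top(\tilde x_i-z)$. By \eqref{opt} and Lemma~\ref{lem:net}, for some constant $C_1$,
\[
\Delta_i\ge(t_i+\varepsilon_i)^\top(d_i+x_i-z)\ge\tfrac\tau2\norm{d_i}^2-C_1b^2 .
\]
Define $\Theta^2=\sum_i\omega_i(\Delta_i+C_1b^2)+b^2$. All terms are nonnegative, so $D+b\le C\Theta$ and $|\Delta_i|\le C\Theta^2$.

By \eqref{avg}, convexity of $\Gamma$ and the descent lemma for $S$,
\[
U(z^{n+1})\le U(z)-\alpha\textstyle\sum_i\omega_i\Delta_i+\tfrac L2\alpha^2D^2 .
\]
Adding the inequality $b_{n+1}^2\le\beta b^2+\alpha^2D^2/(1-\beta)$ yields
\[
h_{n+1}\le h_n-\alpha\Theta^2+C\alpha^2\Theta^2-\big(1-\beta-(C_1+1)\alpha\big)b^2\le h_n-\tfrac12\alpha\Theta^2
\]
once $\alpha$ is small. Together with $\norm{z^{n+1}-z^n}\le\alpha D$, this gives \eqref{ds1}.

By \eqref{opt}, $v=\nabla S(\tilde x_1)-\nabla S(z)-t_1-\varepsilon_1$ lies in $\partial U(\tilde x_1)$, and $\norm{\tilde x_1-z}+\norm v\le C\Theta$. Moreover,
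\[
|U(\tilde x_1)-h_n|\le|\Delta_1|+\tfrac L2\norm{\tilde x_1-z}^2+b^2\le C\Theta^2 .
\]
This gives \eqref{ds2}.
\end{proof}

\noindent\textbf{(a)$\Rightarrow$(b).} Theorem~\ref{th2} and Lemma~\ref{lem:run} give $\sum_n\alpha_n\Theta_n<\infty$. Hence $\sum_n\alpha_nD_n<\infty$, and so $\sum_nb_n<\infty$. Since $\norm{x_i^{n+1}-x_i^n}\le Cb_n+\alpha_nD_n$, each agent's sequence has finite length. By Lemma~\ref{lem:net} they share a limit $x^*$.

Because $\sum_n\alpha_n=\infty$, we have $\Theta_n\to0$ along a subsequence. Along it, $\hat x^n\to x^*$ and $v^n\to0$. The graph of $\partial U=\nabla S+\partial\Gamma$ is closed, so $0\in\partial U(x^*)$.

The implication (b)$\Rightarrow$(c) is immediate. It remains to construct escaping runs when (R) fails. Take the curve of Lemma~\ref{lem:curve}.

\medskip\noindent\textbf{The surrogates.} Since $u^\top w>0$, there are orthonormal coordinates in which all entries of $u$ and $w$ are positive. For $m\ge2$, first place both vectors in the open positive quadrant of the $(e_1,e_2)$-plane. If $m\geq3$, then rotate slightly in the plane of $e_1$ and $e_3+\dots+e_m$. We work in these coordinates.

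Fix a small $\delta\in(0,1/4)$. Then take $s_0$ so large that $\norm{\gamma'-u}\le\delta/8$, $\norm{v'}\le1$ and $|\nu'|\le1$ on $[s_0,\infty)$. For $z\in\K$, let $s=\max\{u^\top z,s_0\}$ and $s^+=s+\delta\nu(s)$, and define
\[
P(z)=\gamma(s^+),\qquad p(z)=\nabla S(P(z))-\nabla S(z)-v(s^+)-(P(z)-z).
\]
Both maps are Lipschitz on $\K$. Consider the tube
\[
\mathcal T=\{z\in\K:\ u^\top z\ge s_0,\ \norm{z-\gamma(s)}\le\delta^2\nu(s)\}.
\]
On $\mathcal T$ we have
\[
P(z)-z=\delta\nu(s)\,(u+O(\delta)),\qquad p(z)=\nu(s)\,(w+O(\delta)+o(1)),
\]
where the implied constants depend only on $L$, and $o(1)$ refers to $s_0\to\infty$. So for $\delta$ small and $s_0$ large, there is $M$ such that $0\le p_j(z)\le M(P(z)-z)_j$ for all $j$ and all $z\in\mathcal T$. Set
\[
\Phi(d;z)=\tfrac12\norm d^2+\sum_j\int_0^{d_j}\min\{(Mt)_+,p_j(z)_+\}\,dt,\qquad\tilde f_i(x;z)=\nabla f_i(z)^\top(x-z)+\Phi(x-z;z).
\]
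The $j$th entry of $\nabla\Phi(d;z)$ is $d_j+\min\{(Md_j)_+,p_j(z)_+\}$. It vanishes at $d=0$, increases in $d_j$ with slope at least $1$, and is Lipschitz in $(d,z)$. Thus Assumption~C holds with $\tau=1$.

For $z\in\mathcal T$ and $d=P(z)-z$, each minimum equals $p_j(z)$. Therefore
\[
\nabla S(z)+\nabla\Phi(P(z)-z;z)=\nabla S(P(z))-v(s^+)\in-\partial\Gamma(P(z)).
\]
So $P(z)$ minimizes $\nabla S(z)^\top x+\Phi(x-z;z)+\Gamma(x)$. Agent $i$ minimizes
\[
(\nabla S(z^n)+\varepsilon_i^n)^\top x+\Phi(x-x^n_i;x^n_i)+\Gamma(x).
\]
By Lemma~\ref{lem:net} and strong convexity, there is $C_2$ such that
\begin{equation}\label{near}
\norm{\tilde x_i^n-P(z^n)}\le C_2b_n,\qquad\norm{x_i^n-z^n}\le C_2b_n\qquad\text{whenever }z^n\in\mathcal T.
\end{equation}

\noindent\textbf{Invariance of the tube.} Let $\zeta=\delta^2/(12C_2)$, $\alpha_*=(1-\beta)\zeta/(2+\zeta)$ and $\bar s_n=u^\top z^n$. We claim that if $\alpha_n\le\alpha_*$, the property
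\begin{equation}\label{inv}
z^n\in\mathcal T,\qquad b_n\le\zeta\nu(\bar s_n)
\end{equation}
passes from $n$ to $n+1$. Write $\alpha=\alpha_n$, $s=\bar s_n$ and $\nu=\nu(s)$. By \eqref{avg} and \eqref{near},
\[
z^{n+1}=(1-\alpha)z^n+\alpha P(z^n)+\alpha\xi,\qquad\norm\xi\le\delta^2\nu/12 .
\]
Hence $\bar s_{n+1}-s\in[\alpha\delta\nu/2,\,2\alpha\delta\nu]$, and so $\nu(\bar s_{n+1})\ge(1-\alpha/2)\nu$. Next,
\[
(1-\alpha)\gamma(s)+\alpha\gamma(s+\delta\nu)-\gamma(s+\alpha\delta\nu)=\alpha\int_0^{\delta\nu}\big(\gamma'(s+t)-\gamma'(s+\alpha t)\big)\,dt
\]
has norm at most $\alpha\delta^2\nu/4$. Using also $\norm{\gamma'}\le2$, we get
\[
\norm{z^{n+1}-\gamma(\bar s_{n+1})}\le(1-\alpha)\delta^2\nu+\tfrac14\alpha\delta^2\nu+3\alpha\norm\xi\le(1-\alpha/2)\delta^2\nu\le\delta^2\nu(\bar s_{n+1}).
\]
Finally, $D_n\le\norm{P(z^n)-z^n}+2C_2b_n\le2\nu$. Therefore
\[
b_{n+1}\le(\beta\zeta+2\alpha)\nu\le(1-\alpha/2)\zeta\nu\le\zeta\nu(\bar s_{n+1}),
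\]
which proves the claim.

\medskip\noindent\textbf{Entering the tube.} Start all agents at $\gamma(s_0+1)$, and choose $N\ge1$ with $\beta^Nb_0<\zeta\nu(s_0+1)$. If $\alpha_0,\dots,\alpha_{N-1}$ were zero, \eqref{inv} would hold at $n=N$ with strict inequalities. The updates are continuous in the step-sizes and initial points. So \eqref{inv} holds at $n=N$ for small positive $\alpha_0,\dots,\alpha_{N-1}$ and all nearby initial points in $\K$.

Take $\alpha_n=\alpha_*/n$ for $n\ge N$. Then \eqref{inv} holds for all $n\ge N$, and $\bar s_{n+1}\ge\bar s_n+\alpha_n\delta\nu(\bar s_n)/2$. Since $\nu$ is positive and continuous and $\sum_n\alpha_n=\infty$, we get $\bar s_n\to\infty$, and so $\norm{z^n}\to\infty$. This proves the last assertion of the theorem, and with it (c)$\Rightarrow$(a).\qed

\section{Conclusions}
For tame problems, the boundedness asserted in \cite{SS} holds exactly under the radial condition (R), on every admissible network. Under (R), all agents converge with finite length to one d-stationary solution. The same condition characterizes the tame functions, bounded below, on which every descent scheme converges.

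\end{document}
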